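# Efficient estimation under transportability of relative effect measures with few events per parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the conditional ratio of counterfactual means is the same in a randomized trial and in a target population. The estimator of Wang et al. (2024) for the target counterfactual mean is efficient when a product of nuisance errors is $o_p(n^{-1/2})$. We determine how far a linear working model can relax this requirement. Let $L$ be the expected number of control-arm events in the least informative direction of the model. We show that the part of the product lying in the model can be multiplied by $e^{-bL}$ for any $b<1/2$, however rare the outcome is. Efficient estimation is therefore possible with a number of parameters of order $n/\log n$, and we prove that no polynomial rate is attainable for any larger order. For stratified working models, the optimal exponent $b$ is a universal constant $b_*\in[4,8]$, and we characterize the minimax exponent on both sides of the resulting threshold. When $1\le L=o(\log n)$ and the initial fits are uninformative, the minimax error is $\exp\{-(2+o(1))\sqrt{L\log n}\}$.

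## 1 Introduction

A risk ratio estimated in a trial is often applied to a population with a different baseline risk. Dahabreh et al. (2024) showed that equality of conditional mean ratios across populations identifies the marginal counterfactual means in the target population. Wang et al. (2024) derived the corresponding influence functions. Their Theorem 2 gives an estimator with error $O_p(n^{-1/2}+R_{1,n})$, where $R_{1,n}$ is a product of nuisance errors, and establishes efficiency when $R_{1,n}=o_p(n^{-1/2})$. Later work covers several trials (Su et al., 2024), other effect measures (Boughdiri et al., 2025), and failure times (Robertson et al., 2026).

With $k$ fitted parameters, $R_{1,n}$ is typically of order $k/n$, so the theorem requires $k=o(\sqrt n)$. For related functionals, such products cannot be improved when only the sizes of the errors are known (Balakrishnan et al., 2023). Higher-order influence functions do remove the part of the product that lies in a linear working model (Robins et al., 2008; Liu et al., 2017); see also Kong and Valiant (2018) and Chang and Kuchibhotla (2026). The closest result is Theorem 1 of Liu et al. (2026). It gives $\sqrt n$-normal estimation of bilinear forms for $k\lesssim n/\log^3 n$, assuming two-sided eigenvalue bounds, bounded outcomes, and a projection that is stable in supremum norm. For discrete covariates, Zeng et al. (2024) bound the minimax risk for the average treatment effect when the number of categories grows.

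In this paper, we strengthen the theorem of Wang et al. (2024) and determine the limits of the strengthening. For general working models we reach $k\asymp n/\log n$ and show that this order is optimal (Theorems 1 and 2). For stratified models we obtain the optimal constant in the efficiency condition, and the minimax exponent when the condition fails (Theorems 3 and 4). The main bounds are stated in terms of the expected number of events, so they also cover rare outcomes.

We use several existing ideas: the mixed bias identity (Rotnitzky et al., 2021), separate folds for the two nuisance functions (Newey and Robins, 2018), and the bias–variance analysis of averaged stochastic approximation (Bach and Moulines, 2013; Jain et al., 2018). The stratified case leads to an extremal problem of the kind that governs support size estimation. There, Wu and Yang (2019) found the order of the exponent, with different constants in the upper and lower bounds. Our lower bound uses the convex duality and complex-analytic approach of Polyanskiy and Wu (2019).

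## 2 Only the control treatment in the target population

### 2.1 Data and estimands

We observe $n$ independent copies of $O=(X,S,A,Y)$, whose law may depend on $n$. Here $X$ denotes covariates, $S=1$ the trial, $S=0$ the target population, $A\in\{0,1\}$ the treatment, and $Y$ the outcome. The estimand is $\alpha=E[Y^1\mid S=0]$. The other component of the causal ratio and difference, $E[Y^0\mid S=0]$, is estimated by a sample mean.

Write $\mu_{s,a}(X)=E[Y\mid X,S=s,A=a]$, $\tau(X)=\Pr[S=0\mid X]/\Pr[S=1\mid X]$, and $\kappa=1/\Pr[S=0]$. The randomization probability $q(X)=\Pr[A=1\mid X,S=1]$ is known.

### 2.2 Identification analysis

We adopt conditions (A1)–(A6) of Wang et al. (2024). These are consistency, mean exchangeability and positivity of treatment in the trial, equality of $E[Y^1\mid X,S=s]/E[Y^0\mid X,S=s]$ for $s=0,1$, positivity of trial participation, and $A=0$ whenever $S=0$. They give $\alpha=E[r(X)Y\mid S=0]$, where $r=\mu_{1,1}/\mu_{1,0}$.

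Define
$$
J=S(1-A)Y,\qquad V=SAY\frac{1-q}{q},\qquad V'=(1-S)Y,\qquad D=S\frac{A-q}{q}.
$$
For a binary outcome, $J$ indicates an event in the control arm. Let $\omega=E[J\mid X]$ and $w=\tau\mu_{0,0}/\{(1-q)\mu_{1,0}\}$. Then $E[V\mid X]=r\omega$, $E[V'\mid X]=w\omega$, and $E[D\mid X]=0$. For functions $f,g,\mu$ of $X$, put
$$
H(f,g,\mu)=fV'+gV-fgJ-g\mu D .
$$
Taking conditional expectations gives the mixed bias identity
$$
E[H(f,g,\mu)]=\theta-E[\omega(f-r)(g-w)],\qquad \theta=\alpha/\kappa. \tag{1}
$$
The influence function in Lemma 1 of Wang et al. (2024) equals $\kappa\{H(r,w,\mu_{1,1})-(1-S)\alpha\}$. We call an estimator *efficient* if it is asymptotically linear with this influence function.

### 2.3 Estimation

Let $N\to\infty$ satisfy $nE[J]\le N\le n$, and set $p=N/n$. For a common outcome, take $N=n$. For a rare outcome, take $N$ to be the expected number of control-arm events. Under the conditions below, $\alpha=O(p)$ and the parametric rate is $pN^{-1/2}$. We use
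$$
\langle f,g\rangle=p^{-1}E[\omega fg],\qquad \|f\|^2=\langle f,f\rangle .
$$

A working model is a known map $z(x)\in\mathbb R^k$, scaled to have Euclidean norm $|z(x)|\le1$. Let $G=nE[\omega zz^\top]$, and let $L$ be a lower bound on the eigenvalues of $G$. If $z$ consists of stratum indicators, $L$ is a lower bound on the expected number of control-arm events in each stratum. In general, $kL\le\operatorname{tr}G\le N$.

Fix an integer $\ell\ge2$ and split the data into $K=2\ell+4$ folds of size $n'=n/K$, assumed to be an integer.

1. Use one fold to obtain initial estimates $\tilde r,\tilde w,\tilde\mu$ of $r,w,\mu_{1,1}$ by any method.
2. Pass once through the next $\ell+1$ folds. Starting from $u_0=0$, set
$$
u_i=u_{i-1}+z(X_i)\big[V_i-J_i\{\tilde r(X_i)+z(X_i)^\top u_{i-1}\}\big]. \tag{2}
$$
Let $\hat u$ be the average of the last $n'$ iterates, and put $\hat r=\tilde r+z^\top\hat u$.
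3. Obtain $\hat w$ in the same way from another $\ell+1$ folds, with $(V',\tilde w)$ in place of $(V,\tilde r)$.
4. Average $H(\hat r,\hat w,\tilde\mu)$ over the remaining fold.

Let $\hat\theta$ be the mean of the results over the $K$ cyclic rotations of the folds. The estimator is $\hat\alpha=\hat\kappa\hat\theta$, where $\hat\kappa=n/\max(n_0,1)$ and $n_0$ is the target sample size.

### 2.4 Inference

Let $r^\circ$ be the function of the form $\tilde r+z^\top u$ that is closest to $r$ in $\|\cdot\|$. Define $w^\circ$ likewise. For a constant $B$, we use the following conditions.

* **(a1)** $1/B\le q\le1-1/B$, $\kappa\le B$, $\omega>0$, $E[J^2\mid X]\le\omega$, and $E[V^2+V'^2\mid X]\le B\omega$.
* **(a2)** $L\ge1$; the functions $r,w,\tilde r,\tilde w,r^\circ,w^\circ$ are bounded by $B$; and $\tilde\mu^2\le B^2\mu_{1,0}$.
* **(a3)** $L\to\infty$, and there are nonrandom functions $\bar r,\bar w,\bar\mu$, possibly depending on $n$ and obeying the same bounds, such that
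$$
\|r^\circ-\bar r\|+\|w^\circ-\bar w\|+p^{-1}E[S(\tilde\mu-\bar\mu)^2]=o_p(1).
$$

The moment bounds in (a1) follow from the other bounds when $Y\in[0,1]$, after enlarging $B$. They also hold, after rescaling $Y$, when $\omega$ is bounded away from zero and the conditional second moments of $Y$ are bounded.

Define the following remainder, taking the maximum over the rotations:
$$
R_n(b)=\|r-r^\circ\|\,\|w-w^\circ\|+e^{-bL}\|r-\tilde r\|\,\|w-\tilde w\|.
$$
Our first result is proved in Appendix A.

**Theorem 1.** *Fix $0<b<1/2$ and choose $\ell$ with $\ell/K\ge b$. Assume (a1) and (a2).*

*(i) $\hat\alpha-\alpha=p\,O_p\{N^{-1/2}+R_n(b)\}$.*

*(ii) If (a3) also holds and $R_n(b)=o_p(N^{-1/2})$, then*
$$
\hat\alpha-\alpha=(\mathbb P_n-P)\bar\Psi+o_p(pN^{-1/2}),\qquad \bar\Psi=\kappa\{H(\bar r,\bar w,\bar\mu)-(1-S)\alpha\}.
$$
*In particular, $\hat\alpha$ is efficient when $(\bar r,\bar w,\bar\mu)=(r,w,\mu_{1,1})$. Suppose further that $\operatorname{Var}\bar\Psi\ge p/B$, and that either $|Y|\le B$ or the law of $\bar\Psi$ does not depend on $n$. Then $\sqrt n(\hat\alpha-\alpha)/(\operatorname{Var}\bar\Psi)^{1/2}$ is asymptotically standard normal.*

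We note three consequences.

First, after correcting a misprint in its first factor, the remainder of Wang et al. (2024) is
$$
R_{1,n}=\Big\|\frac{\hat\mu_{1,1}}{\hat\mu_{1,0}}-r\Big\|_2\big(\|\hat\mu_{0,0}-\mu_{0,0}\|_2+\|\hat\mu_{1,0}-\mu_{1,0}\|_2+\|\hat\tau-\tau\|_2\big),
$$
where $\|\cdot\|_2$ is the $L_2(P)$ norm. Take $N=n$ and form $\tilde r,\tilde w$ from their fits. If all the functions are bounded and $\mu_{1,0},\hat\mu_{1,0}$ are bounded below by a positive constant, then $R_n(b)\le CR_{1,n}$ for every working model. With known $q$ and these regularity bounds, the choice $z\equiv1$ recovers the conclusion of their Theorem 2.

Second, the first term of $R_n(b)$ vanishes if either $r-\tilde r$ or $w-\tilde w$ lies in the working model. The second term is negligible if $L\ge(1+\epsilon)\log N$ and $b$ is close to $1/2$. Neither initial estimate then needs to be consistent.

Third, if $\sup_x\mu_{1,0}(x)\to0$, then $\tilde\mu=0$ satisfies (a3) with $\bar\mu=\mu_{1,1}$. For a rare binary outcome, steps 2–4 thus need covariates only from individuals who had an event.

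The next result, proved in Appendix B, gives the largest admissible order of $k$.

**Theorem 2.** *Let $N=n$ and $B\ge16$. Consider laws satisfying (a1) and $\omega\ge1/B$, together with features $z_0(x)\in\mathbb R^k$ such that $|z_0|^2\le Bk$ and $E[z_0z_0^\top]\succeq\mathbf I/B$. Suppose that $r$ and $w$ are linear in $z_0$ and bounded by $B$.*

*(i) If $k\le n/(2B^3\log n)$, there is a $\sqrt n$-consistent estimator. It is efficient when it uses a consistent $\tilde\mu$ satisfying (a2).*

*(ii) If $k\le n$ and $k\log n/n\to\infty$, then for every $\epsilon>0$ and all large $n$, every estimator has worst-case mean absolute error at least $n^{-\epsilon}$. This holds even with $k$ equiprobable strata, $\tau\equiv1$, and a binary outcome whose risks all lie in $[1/4,3/4]$.*

The obstacle in part (ii) comes from the relative scale. In the same example, if conditional means were transportable, the sample mean of the treated arm would be $\sqrt n$-consistent for every $k$.

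### 2.5 Stratified working models

Suppose now that $Y\in[0,1]$ and that $z$ consists of the indicators of a partition of the covariate space. The difficulty is to estimate the reciprocal of each stratum's expected event count. For a Poisson variable $I$ with mean $\lambda$ and a sequence $f$ with $f(0)=1$,
$$
E_\lambda\Big[\frac{1-f(I+1)}{I+1}\Big]=\frac{1-E_\lambda f}{\lambda},\qquad\text{where } E_\lambda f=E_\lambda[f(I)]. \tag{3}
$$
We therefore want $E_\lambda f$ to be small while keeping $E_\lambda f^2$ under control. For $L>0$ and $t\ge0$, define
$$
\rho(L,t)=\inf_{f:\,f(0)=1}\ \sup_{\lambda\ge L}\ \max\big\{|E_\lambda f|,\ e^{-t/2}(E_\lambda f^2)^{1/2}\big\}. \tag{4}
$$
The properties of this convex problem are established in Appendix C.

**Lemma 1.** *For every $c>0$, the limit $\gamma(c)=-\lim_{t\to\infty}t^{-1}\log\rho(ct,t)$ exists. The function $\gamma$ is continuous, concave, and strictly increasing. For $t\ge4L$,*
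$$
e^{-2\sqrt{Lt}}\le\rho(L,t)\le2(2+4\sqrt t)^{1/2}e^{-2\sqrt{L(t-4L)}}. \tag{5}
$$
*Hence $2\sqrt{c(1-4c)}\le\gamma(c)\le2\sqrt c$ for $c\le1/4$, and the unique solution $c_*$ of $\gamma(c_*)=1/2$ lies in $[1/16,1/8]$.*

Put
$$
b_*=1/(2c_*)\in[4,8].
$$

We now modify steps 2 and 3, treating $L$ as known. Let $s=(\ell-1)/K$ and $L_0=(1-1/\ell)sL$, so that $L_0/L\to1/2$ as $\ell\to\infty$. For a tuning value $t_0\ge0$, choose $f_0$ attaining $\rho(L_0,t_0)$ within a factor of two, and set $f(i)=(1-1/\ell)^if_0(i)$.

On one of the $\ell+1$ folds, compute $T_j=K\sum_iz_j(X_i)\{V_i-J_i\tilde r(X_i)\}$. From the other $\ell$ folds, take a Poisson number of observations with mean $sn$, and mark each independently with probability $J_i$. Let $I_j$ be the number of marks in stratum $j$, and use
$$
\hat u_j=sT_j\,\frac{1-f(I_j+1)}{I_j+1}. \tag{6}
$$
If any Poisson draw exceeds the number of available observations, return $\hat\alpha=0$. Appendix D analyzes this estimator.

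**Theorem 3.** *For every $0<b<b_*$, one can choose $\ell$ and $t_0$ so that, under the same conditions, all conclusions of Theorem 1 hold for the modified estimator with remainder $R_n(b)$.*

In a saturated model, $(c_*+\epsilon)\log N$ expected control-arm events per stratum therefore suffice for efficiency. At that level, as many as $N^{1-c_*-\epsilon+o(1)}$ strata can be expected to contain no control-arm event.

### 2.6 Optimality

Fix $B\ge4$. Let $\mathcal P(N,L,R)$ consist of all laws and nonrandom initial functions $\tilde r,\tilde w$ with the following properties:

* $Y$ is binary, $X$ takes finitely many values, and $z$ consists of their indicators;
* conditions (a1) and (a2) hold, with $\tilde\mu=0$;
* $nE[J]\le N$, and each stratum has at least $L$ expected control-arm events;
* $\|r-\tilde r\|\,\|w-\tilde w\|\le R$.

An estimator may use the strata, the initial functions, and $N,L,R$. Define
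$$
\mathcal R=\inf_{\hat\alpha}\ \sup_{\mathcal P(N,L,R)}\ p^{-1}E|\hat\alpha-\alpha|.
$$
The product bound for this risk is $N^{-1/2}+R$. The next result, proved in Appendix E, gives the correct exponent.

**Theorem 4.** *Let $N\to\infty$ with any $n\ge N$. Let $R=N^{-a}$ for a fixed $0\le a<1/2$, and put $t=\log(NR^2)$.*

*(i) If $L=ct$ for a fixed $c>0$, then*
$$
\mathcal R=N^{o(1)}\max\{N^{-1/2},\ Re^{-\gamma(c)t}\}.
$$
*Moreover, $\mathcal R\asymp N^{-1/2}$ if $c>c_*$. If $c<c_*$, then $\mathcal R\ge N^{-1/2+\epsilon}$ for some $\epsilon>0$ and all large $N$.*

*(ii) If $1\le L=o(\log N)$, then*
$$
\mathcal R=R\exp\{-(2+o(1))\sqrt{Lt}\}.
$$

The inequality $c>c_*$ is equivalent to $Re^{-b_*L}<N^{-1/2}$. Thus the constant $b_*$ in Theorem 3 cannot be increased, at any value of $a$. Part (ii) covers strata with a bounded expected number of events, where the product bound can still be improved by a diverging factor. The constant 2 is attained by the explicit sequence in Appendix C.

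## 3 Treatment variation in the target population

Suppose that other treatments are used in the target population. Assume that $Y^0$ is mean exchangeable there given $(X,W)$, where $W$ is a possibly empty set of covariates measured only in that population. Let $\mu'=E[Y\mid X,W,S=0,A=0]$ and $\pi=\Pr[A=0\mid X,W,S=0]$. Then $\alpha=E[r\mu'\mid S=0]$ (Wang et al., 2024).

Estimate $\mu'$ and $\pi$ in step 1, and redefine
$$
V'=(1-S)\Big\{\tilde\mu'+\frac{1(A=0)}{\tilde\pi}(Y-\tilde\mu')\Big\},\qquad w=E[V'\mid X]/\omega,
$$
holding the fits fixed in the expectation. Let $w_*$ denote $w$ at the true $\mu'$ and $\pi$. With $V'$ evaluated at those true values, the influence function is $\kappa\{H(r,w_*,\mu_{1,1})-(1-S)\alpha\}$. Put $R_n^\beta=\|\tilde\mu'-\mu'\|_2\|\tilde\pi-\pi\|_2$, with norms taken in the target population. Appendix F proves the following extension.

**Corollary 1.** *Let $N=n$, $Y,\tilde\mu'\in[0,1]$, and $\pi,\tilde\pi\ge1/B$. Under (a1) and (a2), the estimators of Theorems 1 and 3 satisfy $\hat\alpha-\alpha=O_p\{n^{-1/2}+R_n(b)+R_n^\beta\}$, for their respective ranges of $b$. They are efficient if, in addition, $\tilde\mu'$ and $\tilde\pi$ are $L_2$-consistent, (a3) holds with limits $(r,w_*,\mu_{1,1})$, and $R_n(b)+R_n^\beta=o_p(n^{-1/2})$.*

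## 4 Discussion

Transporting a ratio requires dividing by the baseline risk in the trial. The bias caused by estimating that denominator can be made exponentially small in the number of control-arm events per parameter. Theorems 3 and 4 show that the best exponent compatible with efficiency is $b_*$ for stratified models.

Several questions remain. The constant $b_*$ is characterized by (4), but we have only bracketed its numerical value, and we have not settled efficiency at $c=c_*$. For general working models we attain every $b<1/2$ and do not know whether $b_*$ is attainable. The constant $b_*$ also describes a worst case, in which events outside the control arm are scarce and say little about the baseline risk. We have not examined finite-sample performance.

## Appendix A Proof of Theorem 1

Constants $C$ may depend on $B$ and on fixed tuning constants such as $\ell$. Fix one rotation, condition on the initial fold, and write $r^\circ=\tilde r+z^\top u$.

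**Lemma S1.** *Suppose that $\hat r=r^\circ+z^\top(d_0+d_1)$ and $\hat w=w^\circ+z^\top(d_0'+d_1')$, where $(d_0,d_1)$, $(d_0',d_1')$, and the evaluation fold are independent. Suppose that, for some $\Gamma\ge1$,*
$$
E\|z^\top d_0\|^2\le a_r^2,\quad E\|z^\top d_0'\|^2\le a_w^2,\quad E[d_1d_1^\top]\preceq\Gamma G^{-1},\quad E[d_1'd_1'^\top]\preceq\Gamma G^{-1}.
$$
*Let $\mathcal E$ be the evaluation-fold average of $H(\hat r,\hat w,\tilde\mu)-H(r^\circ,w^\circ,\tilde\mu)$. Then*
$$
p^{-2}E\mathcal E^2\le C\Big\{a_r^2a_w^2+\frac{\Gamma(a_r^2+a_w^2)}N+\frac{\Gamma^2}{NL}\Big\}.
$$

*Proof.* Put $\delta=\hat r-r^\circ$ and $\delta'=\hat w-w^\circ$. The quantity being averaged is
$$
\delta(V'-Jw^\circ)+\delta'(V-Jr^\circ-\tilde\mu D)-\delta\delta'J.
$$
Both $r-r^\circ$ and $w-w^\circ$ are orthogonal to the working model. Given the fits, $\mathcal E$ therefore has mean $-p\langle\delta,\delta'\rangle$. By (a1) and (a2), which also give $E[\tilde\mu^2D^2\mid X]\le C\omega$, its variance is at most
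$$
Cp^2N^{-1}\big(\|\delta\|^2+\|\delta'\|^2+\|\delta\delta'\|^2\big).
$$

Expand $\langle\delta,\delta'\rangle=(d_0+d_1)^\top G(d_0'+d_1')/N$ into four terms. Independence gives
$$
E\langle\delta,\delta'\rangle^2\le4\{a_r^2a_w^2+\Gamma(a_r^2+a_w^2)/N+\Gamma^2k/N^2\},
$$
and $k\le N/L$.

Next let $v_i(x)=E\{z(x)^\top d_i\}^2$. Since $z^\top G^{-1}z\le1/L$, we have $v_1\le\Gamma/L$ and $v_0\le Na_r^2/L$. Also $\langle v_0,1\rangle\le a_r^2$ and $\langle1,1\rangle\le1$. The same bounds hold for the primed vectors. Hence $E\|\delta\|^2\le2a_r^2+2\Gamma/L$, similarly for $\delta'$, and
$$
E\|\delta\delta'\|^2\le4\{Na_r^2a_w^2/L+\Gamma(a_r^2+a_w^2)/L+\Gamma^2/L^2\}.
$$
Combining these bounds, with $L\ge1$, proves the lemma. ∎

**The recursion.** We show that (2) satisfies the hypotheses of Lemma S1 with
$$
\Gamma\le C,\qquad a_r^2=Ce^{-bL}\|r-\tilde r\|^2,\qquad a_w^2=Ce^{-bL}\|w-\tilde w\|^2. \tag{7}
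$$
It suffices to treat $r$. Put $\Sigma=G/n$, $P_i=J_iz(X_i)z(X_i)^\top$, and $\xi_i=z(X_i)\{V_i-J_ir^\circ(X_i)\}$. For a constant $C_0$,
$$
EP_i=\Sigma\preceq\mathbf I,\qquad EP_i^2\preceq\Sigma,\qquad E\xi_i=0,\qquad E[\xi_i\xi_i^\top]\preceq C_0\Sigma.
$$
In particular, $E(\mathbf I-P_i)^2\preceq\mathbf I-\Sigma$. Write $u_i-u=x_i+y_i$, where
$$
x_i=(\mathbf I-P_i)x_{i-1},\quad x_0=-u,\qquad y_i=(\mathbf I-P_i)y_{i-1}+\xi_i,\quad y_0=0.
$$
Let $d_0$ and $d_1$ be the averages of the last $n'$ values of $x_i$ and $y_i$.

For the first sequence, continued with further independent observations if necessary,
$$
E|x_{i+1}|^2\le E|x_i|^2-E[x_i^\top\Sigma x_i]\le(1-L/n)E|x_i|^2.
$$
Telescoping gives $\sum_{i>\ell n'}E[x_i^\top\Sigma x_i]\le e^{-\ell L/K}|u|^2$. Since $|u|^2\le N\|r-\tilde r\|^2/L$, Jensen's inequality yields
$$
E\|z^\top d_0\|^2\le Ke^{-bL}\|r-\tilde r\|^2.
$$

For the second sequence, $Ey_i=0$, and $y_{i-1}$ is independent of $(P_i,\xi_i)$. If $E[y_{i-1}y_{i-1}^\top]\preceq C_0\mathbf I$, then
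$$
E[y_iy_i^\top]\preceq C_0(\mathbf I-\Sigma)+C_0\Sigma=C_0\mathbf I,
$$
so this bound holds for all $i$. Now write $y_i=(\mathbf I-\Sigma)y_{i-1}+\varepsilon_i$, where $\varepsilon_i=\xi_i-(P_i-\Sigma)y_{i-1}$. The $\varepsilon_i$ are martingale differences with $E[\varepsilon_i\varepsilon_i^\top]\preceq2C_0\Sigma$. We have $d_1=\sum_iW_i\varepsilon_i$, where $n'W_i$ is a partial sum of the series $\sum_{j\ge0}(\mathbf I-\Sigma)^j=\Sigma^{-1}$. There are at most $n$ terms, so
$$
E[d_1d_1^\top]\preceq2C_0\,n\,n'^{-2}\Sigma^{-1}=2C_0K^2G^{-1}.
$$
This proves (7).

**Conclusion from (7).** By (1), the evaluation-fold average of $H(r^\circ,w^\circ,\tilde\mu)$ has mean $\theta-p\langle r-r^\circ,w-w^\circ\rangle$. Its variance is at most $Cp^2/N$. Lemma S1 and the conditional Markov inequality then give $\hat\theta-\theta=p\,O_p\{N^{-1/2}+R_n(b)\}$. Moreover,
$$
\hat\alpha-\alpha=\hat\kappa\{\hat\theta-\theta-\alpha(\hat\kappa^{-1}-\kappa^{-1})\}. \tag{8}
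$$
Here $|\alpha|\le Cp$, and the binomial law of $n_0$ gives $E\hat\kappa^2\le C$ and $E(\hat\kappa^{-1}-\kappa^{-1})^2\le C/n$. This proves (i).

Under the assumptions of (ii), $a_r,a_w\to0$ and $a_ra_w=o_p(N^{-1/2})$. Thus $\mathcal E$ and the bias above are both $o_p(pN^{-1/2})$. By (a3), $H(r^\circ,w^\circ,\tilde\mu)-H(\bar r,\bar w,\bar\mu)$ has conditional second moment $o_p(p)$, so its centered average is also $o_p(pN^{-1/2})$. Averaging over the rotations gives
$$
\hat\theta-\theta=(\mathbb P_n-P)H(\bar r,\bar w,\bar\mu)+o_p(pN^{-1/2}).
$$
The expansion follows from (8) and $\hat\kappa/\kappa\to_p1$. Normality follows from the ordinary central limit theorem when the law is fixed. When $Y$ is bounded, it follows from Lindeberg's theorem, because $\bar\Psi$ is bounded and $n\operatorname{Var}\bar\Psi\ge N/B\to\infty$. ∎

## Appendix B Proof of Theorem 2

For (i), apply Theorem 1 with $z=z_0/\sqrt{Bk}$, $\tilde r=\tilde w=0$, $\ell=3$, and $b=3/10$. Then $r^\circ=r$, $w^\circ=w$, and $L=n/(B^3k)\ge2\log n$. Hence $R_n(b)=O(n^{-3/5})$.

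For (ii), and again in Appendix E, we use the standard two-prior argument. Suppose that two priors each give probability $1-o(1)$ to the model, and that the induced laws of the data are at total variation distance $o(1)$. Suppose also that the two prior means of $\alpha$ differ by $\Delta$, and that both prior standard deviations are $o(\Delta)$. Consider the test that selects the prior mean nearer to $\hat\alpha$. It errs with probability at least $1/2-o(1)$ under one of the priors. The worst-case mean absolute error is therefore at least $\Delta/10$ for large $n$.

Let $X$ be uniform on $k$ strata, let $z_0$ be $\sqrt k$ times the indicator vector, and set $\Pr[S=1\mid X]=q=\mu_{1,1}=\mu_{0,0}=1/2$. Then $\alpha=(4k)^{-1}\sum_j1/\mu_{1,0}(j)$. All the conditions hold if $\mu_{1,0}\in[1/4,3/4]$.

Fix $0<\eta<1/6$. Put $d=\lceil\eta\log n\rceil$ and $x_i=1/4+i/(2d)$ for $0\le i\le d$. Let $\nu_+$ and $\nu_-$ put mass $2^{1-d}\binom di$ on $x_i$ for even and odd $i$, respectively. By the finite difference formula, their moments agree through order $d-1$, while
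$$
\int x^{-1}\,d(\nu_+-\nu_-)=\frac{2^{1-d}\,d!\,(2d)^{-d}}{\prod_ix_i}\ge(4e)^{-d}.
$$

Draw the values $\mu_{1,0}(j)$ independently from $\nu_+$ or from $\nu_-$. Given all $(X_i,S_i,A_i)$, the two laws of the outcomes agree unless some stratum has at least $d$ trial controls. That event has probability at most $k\{en/(4kd)\}^d$, which tends to zero because $n/(kd)\to0$ and $k\le n$. The prior means of $\alpha$ differ by at least $(4e)^{-d}/4\gg n^{-3\eta}$, and the prior standard deviations are $O(k^{-1/2})=o(n^{-3\eta})$. Since $\eta$ is arbitrary, (ii) follows. ∎

## Appendix C Proof of Lemma 1

**Existence of the limit.** Consider independent Poisson counts whose means are fixed fractions of $\lambda$ and sum to $\lambda$. Take any statistic of these counts that equals one when all of them are zero. Its conditional expectation given the total is a sequence $f$ that does not depend on $\lambda$. This sequence has $f(0)=1$, the same mean, and no larger second moment. We may therefore use such statistics in (4).

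Apply this to a product $f_1(I_1)f_2(I_2)$, with fractions $L_1/(L_1+L_2)$ and $L_2/(L_1+L_2)$. Writing $\Phi=-\log\rho$, we obtain
$$
\Phi(L_1+L_2,t_1+t_2)\ge\Phi(L_1,t_1)+\Phi(L_2,t_2).
$$
The function $\Phi$ is nondecreasing in both arguments. The choice $f(i)=1(i=0)$, and the bound $E_Lf^2\ge e^{-L}$ valid for every admissible $f$, give
$$
L/2\le\Phi(L,t)\le(L+t)/2.
$$
By Fekete's lemma, $\gamma(c)$ exists and is finite. Superadditivity implies that $\gamma$ is concave, and hence continuous on $(0,\infty)$. Together with $\Ph(L,0)\ge L/2$, it also gives $\gamma(c+h)\ge\gamma(c)+h/2$ for $h>0$.

**Lower bound in (5).** Let $f$ have finite objective value $v$ in (4), and define the entire function
$$
F(\zeta)=e^{-\zeta}\sum_{i\ge0}f(i)\zeta^i/i!. \tag{9}
$$
For $\lambda\ge|\zeta|$, the Cauchy–Schwarz inequality gives
$$
|F(\zeta)|\le(E_\lambda f^2)^{1/2}e^{\lambda/2+|\zeta|^2/(2\lambda)-\operatorname{Re}\zeta}\le(E_\lambda f^2)^{1/2}e^{\lambda-\operatorname{Re}\zeta}.
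$$
Taking $\zeta=L+\xi^2$ and $\lambda=L+|\xi|^2$, we get
$$
|F(L+\xi^2)|\le v\exp\{t/2+2(\operatorname{Im}\xi)^2\}.
$$
Thus $F(L+\xi^2)$ is bounded by $ve^t$ on the strip $0\le\operatorname{Im}\xi\le\sqrt t/2$. It is bounded by $v$ on the real axis. Since $t\ge4L$, the point $\xi=\mathrm i\sqrt L$ lies in the strip. Hadamard's three-lines theorem gives $1=|F(0)|\le ve^{2\sqrt{Lt}}$.

**Upper bound in (5).** Put $\beta=2\sqrt{t-4L}$, and define $f$ through (9) from the entire function
$$
F(\zeta)=\frac{\cos(\beta\sqrt{\zeta-L})}{\cosh(\beta\sqrt L)}.
$$
This is the classical limit of Chebyshev polynomials used by van der Maas (1954). We have $f(0)=1$ and $|E_\lambda f|\le2e^{-\beta\sqrt L}$ for $\lambda\ge L$.

Let $Z$ be standard complex Gaussian, so that $E[Z^i\bar Z^j]=i!\,1(i=j)$ and $|Z|^2$ is exponential with mean one. Orthogonality, followed by a shift of the Gaussian density, gives
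$$
E_\lambda f^2=e^{-\lambda}E\big|e^{\sqrt\lambda Z}F(\sqrt\lambda Z)\big|^2=E|F(\lambda+\sqrt\lambda Z)|^2.
$$
Let $\zeta=\lambda+\sqrt\lambda Z$ and $y=|\operatorname{Im}\sqrt{\zeta-L}|$. Then
$$
2y^2=|\zeta-L|-\operatorname{Re}(\zeta-L)\le2L+|\zeta|-\operatorname{Re}\zeta\le2L+\frac{|\zeta-\lambda|^2}{2\lambda}=2L+\frac{|Z|^2}2.
$$
Because $|\cos\xi|\le e^{|\operatorname{Im}\xi|}$, it follows that
$$
E_\lambda f^2\le4e^{-2\beta\sqrt L}\int_0^\infty e^{\beta\sqrt{4L+x}-x}\,dx .
$$
Substituting $v=\sqrt{4L+x}$ bounds the integral by
$$
e^{4L+\beta^2/4}\int_{\mathbb R}2|v|e^{-(v-\beta/2)^2}dv\le(2+2\beta)e^t.
$$
This proves (5). Taking limits gives the bounds on $\gamma$, and in particular $\gamma(1/16)\le1/2\le\gamma(1/8)$. ∎

## Appendix D Proof of Theorem 3

A Poisson draw exceeds the available sample with probability at most $Ce^{-n/C}$. Since $|\alpha|\le B$, this event contributes $o(pN^{-1/2})$ to the risk. We may therefore analyze the estimator as if unlimited independent observations were available for those draws. The counts $I_j$ are then independent Poisson variables with means $sG_{jj}\ge sL$, and they are independent of $T$.

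Let $\rho_0=\rho(L_0,t_0)\le1$. For $\lambda\ge sL$, the definition of $f$ gives
$$
|E_\lambda f|=e^{-\lambda/\ell}|E_{(1-1/\ell)\lambda}f_0|\le2\rho_0,\qquad
E_\lambda f^2\le e^{-\lambda/\ell}E_{(1-1/\ell)\lambda}f_0^2\le4\rho_0^2e^{t_0}e^{-\lambda/\ell}.
$$
The Poisson Poincaré inequality states that $\operatorname{Var}g(I)\le\lambda E\{g(I+1)-g(I)\}^2$. It gives
$$
\operatorname{Var}_\lambda\frac1{I+1}\le6\lambda\,E_\lambda\frac1{(I+1)(I+2)(I+3)(I+4)}\le\frac6{\lambda^3}.
$$
Also, $E_\lambda[f(I+1)^2/(I+1)^2]\le E_\lambda f^2/\lambda\le C\rho_0^2e^{t_0}/\lambda^3$.

Write $\hat u_j=T_jg_j$ in (6). By (3) and the preceding bounds,
$$
Eg_j=\frac{1-E_{sG_{jj}}f}{G_{jj}},\qquad\operatorname{Var}g_j\le\frac{C(1+\rho_0^2e^{t_0})}{G_{jj}^3}.
$$
Conditions (a1) and (a2) give $ET=Gu$, $\operatorname{Cov}T\preceq CG$, and $ET_j^2\le CG_{jj}^2$. By independence,
$$
\operatorname{Cov}\hat u=\operatorname{diag}(Eg)\operatorname{Cov}(T)\operatorname{diag}(Eg)+\operatorname{diag}(ET_j^2\operatorname{Var}g_j)\preceq C(1+\rho_0^2e^{t_0})G^{-1}.
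$$
Lemma S1 therefore applies to $d_0=E\hat u-u$ and $d_1=\hat u-E\hat u$, with
$$
a_r=2\rho_0\|r-\tilde r\|,\qquad a_w=2\rho_0\|w-\tilde w\|,\qquad\Gamma=C(1+\rho_0^2e^{t_0}). \tag{10}
$$

Given $b<b_*$, choose $c>c_*$ and $\ell$ so that $L_0/c\ge bL$, and set $t_0=L_0/c$. Since $\gamma(c)>1/2$, we have $\rho_0\le Ce^{-t_0/2}$. Then (10) implies (7), and the conclusion of Appendix A applies unchanged. ∎

## Appendix E Proof of Theorem 4

### E.1 Upper bounds

In $\mathcal P(N,L,R)$ we have $r^\circ=r$ and $w^\circ=w$. Use (6) with $t_0=t/2$, so that $e^{t_0}=\sqrt NR$. Lemma S1, (10), and the Cauchy–Schwarz inequality applied to (8) give, for each fixed $\ell$,
$$
\mathcal R\le C\{N^{-1/2}+R\,\rho(L_0,t/2)^2\}.
$$
In case (i), $\rho(L_0,t/2)^2=\exp\{-t\gamma(2cL_0/L)+o(t)\}$. In case (ii), (5) gives
$$
\rho(L_0,t/2)^2\le C\sqrt t\exp\{-4\sqrt{L_0(t/2-4L_0)}\}.
$$
As $2L_0/L$ can be made arbitrarily close to one, all the upper bounds follow.

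### E.2 Lower bounds

First take a single stratum with $\Pr[S=1]=q=1/2$, $\mu_{1,0}=\mu_{0,0}=p/2$, $\tilde r=1$, and $\tilde w=w=2$. The choices $r=1$ and $r=1+N^{-1/2}$ give laws in the class whose $n$-fold Kullback–Leibler divergence is bounded. Their values of $\alpha$ differ by $pN^{-1/2}/2$. Le Cam's two-point bound gives $\mathcal R\ge N^{-1/2}/C$, which settles case (i) for $c\ge c_*$.

In the remaining cases, put
$$
\Lambda=\log N,\quad M=\Lambda^3,\quad m=\lceil\Lambda^4\rceil,\quad L_1=(1+3/\Lambda)L,\quad L_2=(1+1/m+1/\Lambda)L_1.
$$
For large $N$ we have $1\le L\le\Lambda$ and $t\le\Lambda$. Lemma 1 gives $\rho(L_2,t)\ge N^\epsilon e^{-t/2}$ for some $\epsilon>0$. We will show that
$$
\mathcal R\ge\frac{R\,\rho(L_2,t)}{Cm^4}. \tag{11}
$$
Since $L_2/L\to1$ and $\log m=o(\sqrt{Lt})$, both remaining lower bounds then follow from Lemma 1.

**Step 1: reduction to a bounded interval.** Define
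$$
h(\lambda)=\frac L{m(1-e^{-\lambda/m})}.
$$
For large $N$ and all $\lambda\ge L_1$,
$$
(1-1/\Lambda)\,m(1-e^{-\lambda/m})\ge L,\qquad 1/m\le h(\lambda)\le1. \tag{12}
$$
With the infimum taken over finitely supported sequences, let
$$
\varrho=\inf_g\ \sup_{L_1\le\lambda\le M}\max\{|E_\lambda g-h(\lambda)|,\ e^{-t/2}(E_\lambda g^2)^{1/2}\}.
$$
Choose $g$ with objective value at most $v=\varrho+e^{-t/2}$, and put $g_M(i)=g(i)1(i\le M)$. For $i\le M$, the Poisson probability of $i$ is decreasing in $\lambda\ge M$. Hence $E_\lambda g_M^2\le e^tv^2$ for all $\lambda\ge L_1$.

Take independent Poisson variables $I_1,I_2,I_3$ with means $\lambda,\lambda/m,\lambda/\Lambda$, and consider
$$
U=\{1-(m/L)1(I_2>0)g_M(I_1)\}\,1(I_3=0).
$$
This statistic equals one when all the counts vanish. For $\lambda\ge L_1$,
$$
(EU^2)^{1/2}\le2me^{t/2}v,\qquad EU=e^{-\lambda/\Lambda}\{1-E_\lambda g_M/h(\lambda)\}.
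$$
If $\lambda\le M/2$, then $\Pr[I_1>M]\le e^{-M/6}$. The Cauchy–Schwarz inequality gives $|E_\lambda(g-g_M)|\le v$, and so $|EU|\le2mv$. If $\lambda>M/2$, then $|EU|\le2me^{t/2-\Lambda^2/2}v\le2mv$.

By the first paragraph of Appendix C, $\rho(L_2,t)\le2mv$. Therefore, for large $N$,
$$
\varrho\ge\rho(L_2,t)/(4m)\ge N^{\epsilon/2}e^{-t/2}. \tag{13}
$$

**Step 2: duality.** On $[L_1,M]$, let $\sigma$ range over signed measures of total variation norm at most one, and let $\nu$ range over probability measures. Define
$$
\mathcal L(g;\sigma,\nu)=\int(h-E_\lambda g)\,d\sigma+\frac1{e^t\varrho}\int E_\lambda g^2\,d\nu.
$$
By the definition of $\varrho$, $\max_{\sigma,\nu}\mathcal L\ge\varrho$ for every finitely supported $g$.

The function $\mathcal L$ is convex in $g$. It is affine and continuous in $(\sigma,\nu)$, which ranges over a weak-* compact convex set. Under these conditions, the minimax theorem of Fan (1953) allows the infimum and maximum to be exchanged. Thus some pair $(\sigma,\nu)$ satisfies $\inf_g\mathcal L\ge\varrho$.

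Let $\sigma_i$ and $\nu_i$ be the integrals of $e^{-\lambda}\lambda^i/i!$ under these measures, and put $\chi^2=\sum_i\sigma_i^2/\nu_i$. Minimizing over each coordinate of $g$ gives
$$
\int h\,d\sigma\ge\varrho(1+e^t\chi^2/4)\ge\varrho\max(1,e^{t/2}\chi).
$$
Divide $\sigma$ by the last maximum. We then have $\chi\le e^{-t/2}$ and $\int h\,d\sigma\ge\varrho$.

The total mass $\bar\sigma$ of $\sigma$ satisfies $|\bar\sigma|\le\chi$, by the Cauchy–Schwarz inequality. Replace $\sigma$ by $\sigma-\bar\sigma\nu$. This does not increase $\chi$, and it produces a measure of total mass zero and norm at most two. By (13), we obtain probability measures $\nu,\nu_+,\nu_-$ on $[L_1,M]$ with
$$
\sigma=\nu_+-\nu_-,\qquad\sum_i\sigma_i^2/\nu_i\le e^{-t},\qquad\int h\,d\sigma\ge\varrho/2. \tag{14}
$$

**Step 3: two priors.** Let $X$ be uniform on $k=\lfloor N/(4m)\rfloor$ strata, and let $\Pr[S=1\mid X]=q=1/2$. Independently across strata, declare stratum $j$ *exceptional* with probability $R/2$ and *ordinary* otherwise. In an ordinary stratum, draw $\lambda_j$ from $\nu$. In an exceptional stratum, draw it from $\nu_+$ under the first prior and from $\nu_-$ under the second. Put $y_j=1-e^{-\lambda_j/m}$.

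Each individual is independently *at risk* with probability $p_0=4(1-1/\Lambda)km/n$, which satisfies $p/2\le p_0\le p$. Individuals not at risk have $Y=0$. For those at risk, the event probabilities are as follows.

| Stratum | Trial controls | All other individuals |
|---|---|---|
| Ordinary | $y_j$ | $y_j/m$ |
| Exceptional | $y_j$ | $L/m^2=h(\lambda_j)y_j/m$ |

Then $w=2r$, with $r=1/m$ in ordinary strata and $r=h(\lambda_j)/m$ in exceptional strata. Take $\tilde r=1/m$ and $\tilde w=2/m$.

By (12), each stratum has between $L$ and $m$ expected control-arm events, so $nE[J]\le N$. Conditions (a1) and (a2) hold. If $k_1$ strata are exceptional, then $\|r-\tilde r\|\|w-\tilde w\|\le2k_1/(mN)$. Since $Ek_1=kR/2$, Markov's inequality shows that each prior gives probability $1-o(1)$ to $\mathcal P(N,L,R)$.

Moreover,
$$
\alpha=\frac{p_0}{m^2}\cdot\frac1k\sum_jx_j,
$$
where $x_j=y_j$ in ordinary strata and $x_j=Lh(\lambda_j)/m$ in exceptional strata. The $x_j$ are independent and lie in $[0,1]$. By (14), their means under the two priors differ by at least $R\varrho/(4m)$. By (13) and $Re^{-t/2}=N^{-1/2}$, this difference is much larger than $k^{-1/2}$, which bounds the standard deviation of their average.

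**Step 4: the priors cannot be distinguished.** Consider an auxiliary experiment with two independent components in each stratum. The first is a Poisson count with mean $\lambda_j$. The second consists of $3m$ independent Bernoulli variables with the probability in the last column of the table.

Allocate the Poisson count uniformly among $m$ boxes. The occupancy indicators are then $m$ independent Bernoulli variables with mean $y_j$. We can thus generate the original sample by drawing covariates, sources, treatments, and at-risk indicators, and assigning the auxiliary variables as outcomes.

This construction fails only if some stratum has more than $m$ at-risk trial controls or more than $3m$ other at-risk individuals. These counts are binomial with means $(1-1/\Lambda)m$ and $3(1-1/\Lambda)m$. By Chernoff's inequality, the failure probability is at most $2ke^{-\Lambda^2/2}=o(1)$. It therefore suffices to compare the priors in the auxiliary experiment.

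Let $Q$ be the law of the $3m$ Bernoulli variables in an exceptional stratum; it does not depend on $\lambda_j$. Since $L/m^2\le y_j/m\le1/m$, their law in an ordinary stratum is pointwise at least $(1-1/m)^{3m}Q\ge Q/64$. Let $M_\pm(i,\cdot)$ be the joint laws of the count and the Bernoulli variables in one stratum under the two priors. Then
$$
M_-(i,\cdot)\ge\nu_iQ/128,\qquad M_+(i,\cdot)-M_-(i,\cdot)=(R/2)\sigma_iQ.
$$
By (14),
$$
\chi^2(M_+\,\|\,M_-)\le32R^2e^{-t}=32/N.
$$
The chi-squared divergence for all $k$ strata is at most $(1+32/N)^k-1=o(1)$.

The two-prior argument of Appendix B now gives $\mathcal R\ge R\varrho/(Cm^3)$. Together with (13), this proves (11). ∎

## Appendix F Proof of Corollary 1

Condition on the initial fold. Appendices A and D use $V'$ only through its conditional mean $w\omega$ and the moment bound in (a1). They therefore apply with $\theta$ replaced by $E[rV']$, and
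$$
|E[rV']-\alpha/\kappa|=\big|E[(1-S)\,r\,(\tilde\mu'-\mu')(1-\pi/\tilde\pi)]\big|\le CR_n^\beta.
$$
This gives the rate.

Under the additional conditions, $V'$ converges in $L_2(P)$ to its value at $(\mu',\pi)$. Substituting that value in the centered average of $H(r,w_*,\mu_{1,1})$ changes the average by $o_p(n^{-1/2})$. Efficiency then follows from (8). ∎
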